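# The critical step size of the viscosity method for split equality fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the step size in the viscosity method of Liu, Chen and Xiao can be increased. Suppose that the two mappings are demiclosed and $\rho_1$- and $\rho_2$-strongly quasi-nonexpansive, and that the relaxation parameters are at least $\beta\in[0,1)$, where $\rho_i\ge0$ and $\rho_i+\beta>0$. For every nonzero coupling we define a number $\lambda^*$ by an explicit operator inequality. Below $\lambda^*$, the method converges strongly on every consistent problem, under standard conditions on the weights. Above $\lambda^*$, provided that the ranges of the two coupling operators share a three-dimensional subspace, there are Lipschitz mappings of the same classes for which the method with constant relaxation $\beta$ diverges exponentially. The value $\lambda^*$ itself is not decided. We compute $\lambda^*$ in closed form when $\rho_1=\rho_2$ and when the coupling operators are multiples of co-isometries, and we find the best bound that depends only on their norms.

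**MSC:** 47H09; 47J25; 93D10

**Keywords:** Viscosity approximation; Strongly quasi-nonexpansive mappings; Split equality fixed point problems; Step size; Circle criterion

## 1 Introduction

Let $K$ be a real Hilbert space and $\rho\ge0$. A mapping $T:K\to K$ with $\mathrm{Fix}(T)\ne\emptyset$ is *$\rho$-strongly quasi-nonexpansive* if

$$\|Ty-p\|^2\le\|y-p\|^2-\rho\|y-Ty\|^2,\qquad y\in K,\ p\in\mathrm{Fix}(T).\tag{1.1}$$

We write $T\in\mathcal T(\rho)$ if, in addition, $I-T$ is demiclosed at $0$. The case $\rho=0$ is quasi-nonexpansiveness. Projections and resolvents with a fixed point belong to $\mathcal T(1)$.

Viscosity approximation goes back to Moudafi [2]. Maingé [3] and Tian and Jin [4] adapted it to quasi-nonexpansive mappings.

Let $H_1,H_2,H_3$ be real Hilbert spaces and $A_i:H_i\to H_3$ bounded linear operators. Put $H=H_1\times H_2$, $Gx=A_1x_1-A_2x_2$ and $T=T_1\times T_2$. The split equality fixed point problem [5] asks for a point of

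$$\Gamma=\bigl(\mathrm{Fix}(T_1)\times\mathrm{Fix}(T_2)\bigr)\cap\ker G .$$

In [1], Liu, Chen and Xiao proposed the scheme

$$\begin{aligned}v_n&=\beta_nx_n+(1-\beta_n)T(I-\lambda G^*G)x_n,\\ x_{n+1}&=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n,\end{aligned}\tag{1.2}$$

where $f$ is a contraction and $F$ is Lipschitz and strongly monotone. All their split equality theorems assume $\lambda\|G\|^2<2$. (Their condition $\limsup\beta_n(1-\beta_n)>0$ has to be read with $\liminf$, which is what their proof uses.)

Larger steps follow from the composition rules for conically averaged and demicontractive mappings of Giselsson and Moursi [6], Bartz, Dao and Phan [7] and Cegielski [8]. If $T_i\in\mathcal T(\rho_i)$, $\rho=\min\rho_i$ and $\beta_n\equiv\beta$, these rules make the first line of (1.2) strongly quasi-nonexpansive when

$$\lambda\|G\|^2<\frac{2}{1-\rho\beta/(\rho+\beta)}.\tag{1.3}$$

For $\rho=1$ this reads $\lambda\|G\|^2<2(1+\beta)$, the extended forward–backward range of [9, 10]. For projections, longer steps combined with damping are classical [11], but that analysis rests on an objective function, which is absent here. To our knowledge, (1.3) is the best general bound available.

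We find the exact limit. Put $t=1-\beta$, $R=\mathrm{diag}(\rho_1I,\rho_2I)$ and

$$h_r(\ell)=\frac{2\ell-\ell^2+\beta r}{\ell^2+r(1-t\ell)},\qquad 0\le\ell\le\frac2t,\quad 0<r<\frac4{t^2}.$$

Consider the condition

$$t\lambda\|G\|^2\le2\quad\text{and}\quad R+h_r(\lambda G^*G)\succeq0\ \text{ for all } r\in(0,4/t^2),\tag{F$_\lambda$}$$

and define

$$\lambda^*=\sup\{\lambda>0:(\mathrm F_\lambda)\text{ holds}\}.$$

Assume $G\neq0$ and $\rho_i+\beta>0$. Theorem 3.1 gives strong convergence for $\lambda<\lambda^*$ and $\beta_n\ge\beta$, under standard conditions on the other data. Theorem 4.1 constructs divergent examples for each $\lambda>\lambda^*$, with $\beta_n\equiv\beta$, for every given coupling with $\dim(\operatorname{ran}A_1\cap\operatorname{ran}A_2)\ge3$.

For $\rho_1=\rho_2=\rho$ no dimension condition is needed, and

$$\lambda^*\|G\|^2=\frac{2}{1-\min\{\rho,\beta\}}.\tag{1.4}$$

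Thus the bound of [1] is sharp when both mappings are merely quasi-nonexpansive, while (1.3) is not sharp for any $\rho,\beta>0$. For resolvents, $2(1+\beta)$ improves to $2/(1-\beta)$. For $\rho_1\ne\rho_2$, divergence can occur although $T(I-\lambda G^*G)$ has exactly the right fixed points (Example 5.3).

Condition $(\mathrm F_\lambda)$ is a circle criterion. Lemma 2.3 adapts the storage function argument of Willems [12]; see Lessard, Recht and Packard [13] for such methods in the analysis of algorithms. Passivity has recently been used to enlarge the step range of ADMM [14], and a sharp parameter region for extended Douglas–Rachford splitting is given in [15].

Converses to criteria of this kind are known for perturbations that may have memory or vary in time [16, 17]. Our $T_1,T_2$ have no memory, and each must satisfy (1.1) separately at every point. The new idea in Theorem 4.1 is that a large vector of $\ker G$ can redistribute the slack in (1.1) between the two spaces and between different iterations.

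## 2 Preliminaries

Throughout, $G\ne0$, $0\le\beta<1$, $\rho_i\ge0$ and $k_i:=\rho_i+\beta>0$. We write $M=\lambda G^*G$. Since $h_r\ge0$ on $[0,2]$, we have $\lambda^*\ge2/\|G\|^2$. The letter $C$ denotes constants that may change from line to line.

For $x,e$ in $H$ or in its complexification, set

$$y=x-Mx,\qquad d=e-Mx,$$

$$s_i(x,e)=2\,\mathrm{Re}\langle y_i,d_i\rangle-(1+\rho_i)\|d_i\|^2,\qquad s=s_1+s_2,$$

$$Q(x,e)=2\langle Mx,x\rangle-\|Mx\|^2+\beta\|e\|^2+\langle Rd,d\rangle .$$

Expanding the squares gives

$$\|x\|^2-\|x-te\|^2=t\,\bigl(Q(x,e)+s(x,e)\bigr).\tag{2.1}$$

Inequality (1.1) says that $2\langle y-p,y-Ty\rangle\ge(1+\rho)\|y-Ty\|^2$. Hence, if $T_i\in\mathcal T(\rho_i)$ and $p\in\Gamma$, then

$$s_i(x-p,e)\ge0\quad\text{for } e=x-T(x-Mx),\ i=1,2.\tag{2.2}$$

Complex numbers $z$ and $\zeta$ will always be related by $z=1+t\zeta$. The choice $e=-\zeta x$ gives $x-te=zx$ and $d=-(\zeta+M)x$.

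**Lemma 2.1** *Let $t\|M\|\le2$, $|z|\ge1$ and $z\ne\pm1$. Then $\zeta+M$ is invertible, and*

$$-s(x,-\zeta x)=\langle(I+R)d,d\rangle+2\,\mathrm{Re}\langle(I-M)(\zeta+M)^{-1}d,d\rangle.\tag{2.3}$$

*If $|z|=1$ and $r=|\zeta|^2$, this equals $Q(x,-\zeta x)=\langle(R+h_r(M))d,d\rangle$. If $(\mathrm F_\lambda)$ holds, then $s(x,-\zeta x)\le0$ for all $x$ and all $|z|>1$.*

*Proof* We have $t(\zeta+M)=z-(I-tM)$, and the spectrum of $I-tM$ lies in $[-1,1]$. This gives invertibility and (2.3).

On the unit circle, $\mathrm{Re}\,\zeta=-tr/2$. Therefore

$$|\zeta+\ell|^2=\ell^2+r(1-t\ell),\qquad 1+2\,\mathrm{Re}\frac{1-\ell}{\zeta+\ell}=h_r(\ell).$$

Also $Q=-s$ there, by (2.1).

Now assume $(\mathrm F_\lambda)$ and fix $d$. The right side of (2.3) is harmonic in $|z|>1$, including $\infty$. It extends continuously to the unit circle minus $\{\pm1\}$, where it is nonnegative.

It is also bounded below. Indeed, for $a=1-t\ell\in[-1,1]$ and $|z|>1$,

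$$-\frac1{1+a}\le\mathrm{Re}\frac1{z-a}\le\frac1{1-a},$$

where a bound with zero denominator is omitted. Using the left inequality for $\ell\le1$ and the right one for $\ell>1$, we get $\mathrm{Re}\frac{1-\ell}{\zeta+\ell}\ge-1$.

By Lindelöf's principle [18, Chapter I], a harmonic function on a disc that is bounded below, and has nonnegative boundary values outside a finite set, is nonnegative. Apply it in the variable $1/z$. ∎

**Lemma 2.2** *If $0<\lambda<\lambda^*$, then $t\|M\|<2$, and there is $\varepsilon>0$ such that*

$$Q(x,-\zeta x)\ge2\varepsilon\bigl(\|Gx\|^2+\|\zeta x\|^2\bigr)\quad\text{for all } x \text{ and all } |z|=1.\tag{2.4}$$

*Proof* Choose $\lambda'>\lambda$ satisfying $(\mathrm F_{\lambda'})$, and put $\vartheta=\lambda/\lambda'$. Then $t\|M\|\le2\vartheta<2$. By continuity we may assume $\zeta\ne0$. Write

$$e=-\zeta x,\qquad W=\langle Mx,x\rangle,\qquad E=\|e\|^2,\qquad Q=Q(x,e).$$

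For every complex $\zeta$, identity (2.1) gives

$$-s(x,-\zeta x)=2W-\|Mx\|^2+(|\zeta|^2+2\,\mathrm{Re}\,\zeta)\|x\|^2+\langle Rd,d\rangle .$$

Since $|1+t\zeta/\vartheta|>1$, Lemma 2.1 shows that this expression is nonnegative when $(M,\zeta)$ is replaced by $(M/\vartheta,\zeta/\vartheta)$. Multiply that inequality by $\vartheta^2$ and use $2\,\mathrm{Re}\,\zeta=-t|\zeta|^2$. The result is

$$Q\ge(1-\vartheta)(2W-tE).\tag{2.5}$$

The definition of $Q$ also gives

$$Q\ge(2-\|M\|)W+\beta E+\langle Rd,d\rangle.\tag{2.6}$$

Add $\beta/(1-\vartheta)$ times (2.5) to $t$ times (2.6). The terms in $E$ cancel, leaving

$$\Bigl(\frac{\beta}{1-\vartheta}+t\Bigr)Q\ge(2-t\|M\|)W.$$

So $W\le CQ$, and then (2.6) gives $\beta E+\langle Rd,d\rangle\le CQ$. Finally, since $e=d+Mx$,

$$\min_ik_i\cdot E\le\beta E+2\langle Rd,d\rangle+2\|R\|\|M\|W\le CQ .$$

As $W=\lambda\|Gx\|^2$, this proves (2.4). ∎

The next lemma supplies an equivalent norm in which the iteration is dissipative. Part (b) is the reason why this change of norm does not change the limit. The range of $G$ need not be closed.

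**Lemma 2.3** *Let $0<\lambda<\lambda^*$. There are $\varepsilon>0$ and a bounded self-adjoint operator $P$ on $H$ such that, with $V(x)=\langle Px,x\rangle$:*

(a) *$V(x)-V(x-te)\ge t\,s(x,e)+t\varepsilon(\|Gx\|^2+\|e\|^2)$ for all $x,e\in H$;*

(b) *for every $\delta>0$ there is $C_\delta$ with $\|Px-x\|\le\delta\|x\|+C_\delta\|Gx\|$ for all $x$;*

(c) *$V(x)\ge c_0\|x\|^2$ for some $c_0>0$ and all $x$.*

*Proof* Take $\varepsilon$ from Lemma 2.2. Let $\mathcal X$ be the space of finitely supported sequences $\xi=(x_n)_{n\ge0}$ in $H$, and let $\mathcal X_0$ be the subspace with $x_0=0$. Put $e_n=(x_n-x_{n+1})/t$ and

$$|\xi|^2=\sum_n\bigl(\|Gx_n\|^2+\|e_n\|^2\bigr),\qquad J(\xi)=\sum_nQ(x_n,e_n)-\varepsilon|\xi|^2 .$$

The form $Q$ is a bounded quadratic form in $(Gx,e)$. So the symmetric bilinear form of $J$ satisfies $|J(\xi,\xi')|\le C|\xi||\xi'|$.

For $\xi\in\mathcal X_0$, the transforms $\hat x=\sum x_nz^{-n}$ and $\hat e=\sum e_nz^{-n}$ satisfy $\hat e=-\zeta\hat x$. Parseval's identity and (2.4) then give $J(\xi)\ge\varepsilon|\xi|^2$. Thus $J$ is an inner product on $\mathcal X_0$. Let $\mathcal Y$ be the completion.

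For $\xi\in\mathcal X$, let $\pi\xi\in\mathcal Y$ represent the functional $J(\xi,\cdot)$ on $\mathcal X_0$. Then $\|\pi\xi\|\le C|\xi|$. The symmetric form

$$J(\xi,\xi')-\langle\pi\xi,\pi\xi'\rangle_{\mathcal Y}$$

vanishes when $\xi\in\mathcal X_0$. It is therefore a bilinear form $S(x_0,x_0')$ of the initial terms alone. Moreover,

$$|S(x_0,x_0')|\le C|\xi||\xi'|,\qquad S(x,x)=\inf\{J(\xi):x_0=x\},\tag{2.7}$$

where the second formula follows by completing the square.

The sequence $x_n=(1-n/N)_+x$ has $|\xi|^2\le N\|Gx\|^2+\|x\|^2/(t^2N)$. Use it in (2.7), taking $N=1$ for the second argument. We obtain $S(x,x')=\langle Xx,x'\rangle$ with $X$ bounded and self-adjoint, and

$$\|Xx\|\le C\bigl(N^{1/2}\|Gx\|+N^{-1/2}\|x\|\bigr),\qquad N\ge1.$$

Set $P=I-tX$. Then (b) holds.

Placing $x$ in front of a sequence that starts at $x-te$ shows that

$$S(x,x)\le Q(x,e)-\varepsilon\bigl(\|Gx\|^2+\|e\|^2\bigr)+S(x-te,x-te).$$

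Together with (2.1), this is (a).

For (c), let $x_n=(I-tM)^nx$. This sequence converges to the projection $\bar x$ of $x$ onto $\ker G$, and $V(\bar x)=\|\bar x\|^2$ by (b). Along it $d=0$, so $s=0$, and $\|x_n\|^2-\|x_{n+1}\|^2\le2t\lambda\|Gx_n\|^2$. Summing (a) yields

$$V(x)\ge\|\bar x\|^2+\frac{\varepsilon}{2\lambda}\bigl(\|x\|^2-\|\bar x\|^2\bigr).\qquad∎$$

We also use the following standard form of Xu's lemma.

**Lemma 2.4** ([19]) *Let $a_n\ge0$, $\gamma_n\in[0,1]$ and $\sum\gamma_n=\infty$. If $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\omega_n$ for all large $n$, then $\limsup a_n\le\max\{0,\limsup\omega_n\}$.*

## 3 Strong convergence below the critical step size

Let $f:H\to H$ be $\theta$-Lipschitz. Let $F:H\to H$ be Lipschitz and $\eta$-strongly monotone, and let $\mu>0$ satisfy $\nu:=\mu\eta-\theta>0$. These assumptions include those of [1]. The operator $B=\mu F-f$ is Lipschitz and $\nu$-strongly monotone.

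**Theorem 3.1** *Let $T_i\in\mathcal T(\rho_i)$ for $i=1,2$, and let $\Gamma\ne\emptyset$. Suppose that $\alpha_n\in(0,1)$, $\beta_n\in[\beta,1)$, and*

(i) $\alpha_n/(1-\beta_n)\to0$;

(ii) $\sum_n\alpha_n=\infty$;

(iii) $0<\lambda<\lambda^*$.

*Then, for every $x_0\in H$, the sequence (1.2) converges strongly to the unique $p\in\Gamma$ with*

$$\langle\mu Fp-f(p),x-p\rangle\ge0,\qquad x\in\Gamma.\tag{3.1}$$

*Proof* The set $\Gamma$ is closed and convex, so (3.1) has a unique solution $p$. Take $P$, $V$ and $\varepsilon$ from Lemma 2.3, and put

$$t_n=1-\beta_n,\qquad u_n=x_n-p,\qquad e_n=x_n-T(x_n-Mx_n),$$

$$\Delta_n^2=\|Gx_n\|^2+\|e_n\|^2,\qquad b_n=\mu Fv_n-f(x_n).$$

Then $v_n=x_n-t_ne_n$ and $x_{n+1}=v_n-\alpha_nb_n$.

*Step 1. A one-step inequality.* The function $V$ is convex and $t_n\le t$. So (2.2) and Lemma 2.3(a) give

$$V(v_n-p)\le V(u_n)-\varepsilon t_n\Delta_n^2 .$$

Quasi-nonexpansiveness gives $\|e_n\|\le C\|u_n\|$. Consequently

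$$\|b_n\|\le C(1+\|u_n\|),\qquad\|b_n-Bx_n\|\le C\Delta_n .$$

By Lemma 2.3(b), for every $\delta'>0$,

$$\|P(v_n-p)-u_n\|\le\delta'\|u_n\|+C_{\delta'}\Delta_n .$$

Fix $\delta\in(0,\nu]$. Choosing $\delta'$ small and using Young's inequality, we find

$$\begin{aligned}\langle P(v_n-p),b_n\rangle&\ge\langle u_n,Bx_n\rangle-\tfrac\delta4(1+\|u_n\|^2)-C_\delta\Delta_n^2\\&\ge\nu\|u_n\|^2+\langle Bp,u_n\rangle-\tfrac\delta4(1+\|u_n\|^2)-C_\delta\Delta_n^2 .\end{aligned}$$

Insert these estimates in

$$V(u_{n+1})=V(v_n-p)-2\alpha_n\langle P(v_n-p),b_n\rangle+\alpha_n^2V(b_n).$$

By (i), for large $n$ we have $\alpha_nV(b_n)\le\frac\delta2(1+\|u_n\|^2)$ and $4\alpha_nC_\delta\le\varepsilon t_n$. For such $n$,

$$V(u_{n+1})\le V(u_n)+\alpha_n\bigl(-\nu\|u_n\|^2+\delta+\omega_n\bigr),\tag{3.2}$$

where

$$\omega_n=-2\langle Bp,u_n\rangle-\frac{\varepsilon t_n}{2\alpha_n}\Delta_n^2 .$$

*Step 2. The sequence is bounded.* We have $\omega_n\le\frac\nu2\|u_n\|^2+\frac2\nu\|Bp\|^2$. Hence, for large $n$,

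$$V(u_{n+1})\le\Bigl(1-\frac{\nu\alpha_n}{2\|P\|}\Bigr)V(u_n)+C\alpha_n .$$

So $V(u_n)$ is bounded, and $u_n$ is bounded by Lemma 2.3(c).

*Step 3. $\limsup\omega_n\le0$.* Suppose that $\omega_n\ge\omega>0$ along a subsequence. By Step 2 and (i), $\Delta_n\to0$ along it. Pass to a further subsequence with $x_n\rightharpoonup\bar x$. Then $G\bar x=0$.

The points $y_n=x_n-Mx_n$ satisfy $y_n\rightharpoonup\bar x$ and $y_n-Ty_n=e_n-Mx_n\to0$. Demiclosedness gives $\bar x\in\Gamma$. Thus $\omega\le-2\langle Bp,\bar x-p\rangle\le0$, a contradiction.

*Step 4. $x_n\to p$.* Apply Lemma 2.4 to (3.2) with $\gamma_n=\nu\alpha_n/\|P\|$. It gives $\limsup V(u_n)\le\delta\|P\|/\nu$. Let $\delta\to0$ and use Lemma 2.3(c). ∎

## 4 Divergence above the critical step size

In this section $f=0$, $\mu F=I$ and $\beta_n\equiv\beta$. The scheme becomes

$$x_{n+1}=(1-\alpha_n)\bigl(\beta x_n+tT(I-M)x_n\bigr).\tag{4.1}$$

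Unlike [1], we do not require the mappings $T_i$ to be one-to-one. The linear examples in Theorem 5.2 do have this property.

**Theorem 4.1** *Let $\lambda>\lambda^*$, and suppose that $\dim(\operatorname{ran}A_1\cap\operatorname{ran}A_2)\ge3$. There are Lipschitz, positively homogeneous mappings $T_i\in\mathcal T(\rho_i)$ with $\mathrm{Fix}(T_i)=\{0\}$, a point $x_0\in H$ and a number $\gamma>1$ such that (4.1) satisfies*

$$\liminf_{n\to\infty}\|x_n\|^{1/n}\ge\gamma$$

*for every sequence $\alpha_n\to0$ in $(0,1)$. If $t\lambda\|G\|^2>2$, the dimension condition is unnecessary and the $T_i$ can be positive multiples of the identity.*

*Proof* By homogeneity, the factors $1-\alpha_n$ only multiply the $n$th iterate by $\prod_{j<n}(1-\alpha_j)$, whose $n$th root tends to $1$. It therefore suffices to find an exponentially growing orbit of $\beta I+tT(I-M)$.

If $t\|M\|>2$, take $T=(1-\delta)I$ with $\delta>0$ small. The self-adjoint operator $\beta I+t(1-\delta)(I-M)$ has spectrum below $-1$. A nonzero vector in a corresponding spectral subspace gives the required orbit.

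From now on let $t\|M\|\le2$. To a sequence $\xi=(\xi_n)$ in $H$ associate

$$y_n^\xi=\xi_n-M\xi_n,\qquad d_n^\xi=\frac{\xi_n-\xi_{n+1}}t-M\xi_n,\qquad s_{i,n}^\xi=s_i\Bigl(\xi_n,\frac{\xi_n-\xi_{n+1}}t\Bigr).$$

The aim is to make every $s_{i,n}$ positive, so that the sequence can be an orbit of admissible mappings.

*Step 1. A periodic sequence that is admissible on average.* Since $(\mathrm F_\lambda)$ fails, there are $r$ and a real vector $d\in H$ with

$$\langle(R+h_r(M))d,d\rangle<0 .$$

By continuity in $r$, we may assume that $r=|\zeta|^2$, where $z$ is a root of unity of odd order $N\ge3$. Put

$$x=-(\zeta+M)^{-1}d,\qquad\xi_n=\mathrm{Re}(z^nx).$$

Then $\xi$ is $N$-periodic and $d_n^\xi=(\mathrm{Re}\,z^n)\,d$. Since $\sum_{n<N}z^{2n}=0$, Lemma 2.1 gives

$$\bar s:=\frac1{2N}\sum_{i=1}^2\sum_{n=0}^{N-1}s_{i,n}^\xi=\frac14\,s(x,-\zeta x)>0 .$$

*Step 2. Two vectors in the kernel.* By the dimension condition, $\ker G$ contains a three-dimensional subspace on which $c\mapsto A_1c_1$ is injective. In it choose $c\ne0$ with

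$$\langle c_1,d_1\rangle=\langle c_2,d_2\rangle=0,$$

and choose $c'$ independent of $c$. Then $A_1c_1=A_2c_2\ne0$. Also $c_i$ and $c_i'$ are linearly independent for each $i$.

*Step 3. Redistribution.* We claim that there is an $N$-periodic sequence $\phi$ with

$$2\langle c_i,d_{i,n}^\phi\rangle=\bar s-s_{i,n}^\xi,\qquad i=1,2,\quad0\le n<N.\tag{4.2}$$

The left sides define a linear map from periodic sequences to $\mathbb R^{2N}$. Let $(\omega_{i,n})$ be orthogonal to its range, and put $w_n=(\omega_{1,n}c_1,\omega_{2,n}c_2)$. Summation by parts over a period gives

$$w_{n-1}=(I-tM)w_n,\qquad\text{hence}\qquad w_n=(I-tM)^Nw_n .$$

As $N$ is odd and $M$ is self-adjoint, $Mw_n=0$. So $w_n$ is constant and lies in $\ker G$. Since $A_1c_1=A_2c_2\ne0$, all the $\omega_{i,n}$ are equal.

The range therefore contains every array whose entries sum to zero. The right side of (4.2) is such an array, which proves the claim.

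For large $m$, define

$$\psi_n=mc+\xi_n+\phi_n/m .$$

Then $y_{i,n}^\psi=mc_i+y_{i,n}^\xi+O(1/m)$ and $d_{i,n}^\psi=d_{i,n}^\xi+d_{i,n}^\phi/m$. Because $c_i\perp d_{i,n}^\xi$,

$$s_{i,n}^\psi=s_{i,n}^\xi+2\langle c_i,d_{i,n}^\phi\rangle+O(1/m)=\bar s+O(1/m).$$

Thus all $s_{i,n}^\psi$ are positive when $m$ is large.

*Step 4. Distinct rays and growth.* Replace $\psi_n$ by $\psi_n+\delta nc'$ for $0\le n<N$, and extend periodically. For $0\le n<j<N$, the exterior product of the new vectors $y_{i,n}$ and $y_{i,j}$ is an affine function of $\delta$. Its slope is

$$m(j-n)\,c_i\wedge c_i'+O(1),$$

which is nonzero for large $m$. Fix such an $m$. For a suitable small $\delta$, all $s_{i,n}^\psi$ stay positive, and for each $i$ the vectors $y_{i,0}^\psi,\dots,y_{i,N-1}^\psi$ are pairwise linearly independent.

Choose $\gamma>1$ so close to $1$ that the periodic vectors

$$\tilde y_n=y_n^\psi,\qquad\tilde d_n=\frac{\psi_n-\gamma\psi_{n+1}}t-M\psi_n$$

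still satisfy

$$2\langle\tilde y_{i,n},\tilde d_{i,n}\rangle>(1+\rho_i)\|\tilde d_{i,n}\|^2.\tag{4.3}$$

In particular, $\tilde d_{i,n}\ne0$.

*Step 5. The mappings.* Fix $i$. For $0\le n<N$, put $o_n=\tilde y_{i,n}/\|\tilde y_{i,n}\|$ and $g_n=\tilde d_{i,n}/\|\tilde y_{i,n}\|$. By (4.3), the unit sphere of $H_i$ contains disjoint caps around the points $o_n$ on which

$$2\langle u,g_n\rangle\ge(1+\rho_i)\|g_n\|^2 .$$

Choose Lipschitz functions $\chi_n$ with values in $[0,1]$, supported in these caps, with $\chi_n(o_n)=1$. On the sphere define

$$D_iu=\sum_n\chi_n(u)g_n+\Bigl(1-\sum_n\chi_n(u)\Bigr)\frac{u}{1+\rho_i}.$$

Extend $D_i$ by positive homogeneity, and let $T_i=I-D_i$. This mapping is Lipschitz.

For fixed $u$, the set of $g$ with $2\langle u,g\rangle\ge(1+\rho_i)\|g\|^2$ is convex. So it contains $D_iu$, and $T_i$ satisfies (1.1) with $p=0$.

On the sphere, $\langle u,D_iu\rangle$ is bounded below by a positive constant. Hence $\|y\|\le C\|y-T_iy\|$ for all $y$. It follows that $\mathrm{Fix}(T_i)=\{0\}$ and that $I-T_i$ is demiclosed at $0$.

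Finally, $T\tilde y_n=\tilde y_n-\tilde d_n$, which means

$$\beta\psi_n+tT(I-M)\psi_n=\gamma\psi_{n+1}.$$

So $\gamma^n\psi_n$ is an orbit. No $\psi_n$ is zero, and the orbit grows at rate $\gamma$. ∎

## 5 Applications

### 5.1 Explicit values of the critical step size

For $b_1,b_2\ge0$, put

$$\Phi(b_1,b_2)=(1+\beta)(b_1+b_2)-\frac{(b_1+b_2)^2}{b_1/k_1+b_2/k_2},\qquad\Phi(0,0)=0 .$$

**Theorem 5.1** *For every nonzero coupling,*

$$\frac2{\lambda^*}\le\max\Bigl\{t\|G\|^2,\ \sup_{\|w\|=1}\Phi\bigl(\|A_1^*w\|^2,\|A_2^*w\|^2\bigr)\Bigr\}.\tag{5.1}$$

*Moreover:*

(a) *If $\rho_1=\rho_2=\rho$, then (1.4) holds.*

(b) *If $A_iA_i^*=a_iI$ for $i=1,2$, then (1.4) holds with $\rho$ replaced by*

$$\bar\rho=\frac{a_1+a_2}{a_1/(\rho_1+\beta)+a_2/(\rho_2+\beta)}-\beta .$$

(c) *If $a_1,a_2\ge0$ are not both zero, the least value of $\lambda^*$ over all spaces and all nonzero couplings with $\|A_i\|^2\le a_i$ is*

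$$2\Big/\max\Bigl\{t(a_1+a_2),\ \max_{0\le b_i\le a_i}\Phi(b_1,b_2)\Bigr\}.$$

*Proof* Direct calculation gives

$$h_r(\ell)-\beta=\frac{\ell\,(2-(1+\beta)\ell)+rt\beta\ell}{\ell^2+r(1-t\ell)},$$

$$h_r(\ell)-\Bigl(\frac2\ell-1\Bigr)=\frac{r(\ell-1)(2/\ell-t)}{\ell^2+r(1-t\ell)} .$$

The first expression is nonnegative for $\ell\le2/(1+\beta)$, and the second for $1\le\ell\le2/t$. Hence $h_r\ge\beta-g$ on $[0,2/t]$, where $g(\ell)=(1+\beta-2/\ell)_+$ and $g(0)=0$.

Suppose that $2/\lambda$ is at least the right side of (5.1). With $K=R+\beta I$, it suffices to show that $K\succeq g(M)$.

Given $d\in H$, let $v$ be its projection onto the spectral subspace of $M$ for $(2/(1+\beta),\infty)$. We may assume $v\ne0$. Put $w=\lambda GM^{-1}v$, with the inverse taken on that subspace. Then $G^*w=v$, $\|w\|^2=\lambda\langle M^{-1}v,v\rangle$, and

$$\langle g(M)d,d\rangle=(1+\beta)\|v\|^2-\frac2\lambda\|w\|^2 .$$

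By the Cauchy–Schwarz inequality,

$$\|v\|^4=\langle d,v\rangle^2\le\langle Kd,d\rangle\langle K^{-1}v,v\rangle .$$

Since $v=(A_1^*w,-A_2^*w)$ and $\Phi$ is homogeneous,

$$\langle(K-g(M))d,d\rangle\ge\frac2\lambda\|w\|^2-\Phi\bigl(\|A_1^*w\|^2,\|A_2^*w\|^2\bigr)\ge0 .$$

This proves (5.1).

(a) Here $\Phi=(1-\rho)(b_1+b_2)$, so (5.1) gives one inequality. Conversely, $(\mathrm F_\lambda)$ implies $t\|M\|\le2$ and $\rho+h_r(\|M\|)\ge0$. Letting $r\to0$ gives $(1-\rho)\|M\|\le2$.

(b) Put $a=a_1+a_2=\|G\|^2$, $\ell=\lambda a$ and $m=a_1/k_1+a_2/k_2$. Then $\Phi(a_1,a_2)=a(1-\bar\rho)$, so (5.1) gives one inequality.

For the converse, $M=\ell\Pi$, where $\Pi=G^*G/a$ is an orthogonal projection. Letting $r\to0$ in $(\mathrm F_\lambda)$ gives

$$K+(2/\ell-1-\beta)\Pi\succeq0 .$$

Test this on $d=K^{-1}G^*w$ with $\|w\|=1$. We have $\langle Kd,d\rangle=m$ and $\|\Pi d\|^2=m^2/a$. Hence $2/\ell\ge1+\beta-a/m=1-\bar\rho$.

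(c) The lower bound follows from (5.1). By (b), it is attained by $A_i=\sqrt{b_i}\,I$, where $(b_1,b_2)$ is either $(a_1,a_2)$ or a maximizer of $\Phi$. ∎

In case (a), divergence for $\lambda>\lambda^*$ needs no dimension condition. If $t\|M\|>2$, use the last assertion of Theorem 4.1. If $(1-\rho)\|M\|>2$, take $T=\frac{\rho-1}{\rho+1}I$. The self-adjoint operator $\beta I+tT(I-M)$ then has spectrum above $1$.

### 5.2 Linear counterexamples

The bounds in (b) and (c) cannot be improved by restricting to linear averaged mappings.

**Theorem 5.2** *Let $H_1=H_2=H_3=\mathbb R^2$, $A_i=\sqrt{a_i}\,I$ and $\lambda>\lambda^*$. There are invertible linear mappings $T_i\in\mathcal T(\rho_i)$ with $\mathrm{Fix}(T_i)=\{0\}$, and a point $x_0$, for which (4.1) diverges exponentially whenever $\alpha_n\to0$ in $(0,1)$.*

*Proof* Use $a,\ell,m$ from the preceding proof. Theorem 4.1 covers the case $t\ell>2$. Otherwise $2/\ell<1+\beta-\kappa$, where $\kappa=a/m$.

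Identify $\mathbb R^2$ with $\mathbb C$. Put $q_i=\kappa/k_i$, so that $\sum_ia_iq_i=a$. For $\zeta\ne0$, let

$$\sigma_i=\frac{q_i-1}\zeta+\frac{q_i}\ell,\qquad\tau_i=\frac{(1+\zeta)\sigma_i}{\sigma_i-1},$$

and let $T_i$ be multiplication by $\tau_i$. The inequality $|\tau_i|^2+\rho_i|1-\tau_i|^2<1$, which implies (1.1), is equivalent to

$$|1+\zeta|^2|\sigma_i|^2+\rho_i|1+\zeta\sigma_i|^2-|\sigma_i-1|^2<0.\tag{5.2}$$

On $|z|=1$ we have $|1+\zeta|^2=1+\beta|\zeta|^2$ and $\mathrm{Re}(1/\zeta)=-t/2$. As $z\to1$ along this circle, the left side of (5.2) tends to

$$\beta(q_i-1)^2+\rho_iq_i^2-t(q_i-1)+\frac{2q_i}\ell-1=q_i\Bigl(\kappa-1-\beta+\frac2\ell\Bigr)<0 .$$

So (5.2) holds for both $i$ at a point of the circle near $1$. By continuity it also holds at a nearby point with $|z|>1$. There $\sigma_i\ne0,1$ and $\tau_i\ne0,1$.

Finally, $\sum_ia_i\sigma_i=1/\lambda$. For $x=(\sqrt{a_1}\sigma_1,-\sqrt{a_2}\sigma_2)$ this gives $Mx=(\sqrt{a_1},-\sqrt{a_2})$. Hence $T(I-M)x=(1+\zeta)x$, and

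$$\beta x+tT(I-M)x=zx .$$

Take $x_0=x$. ∎

**Example 5.3** Let $A_1=A_2=I$, $\rho_1=0$, $\rho_2=1$ and $0<\beta<1$. Both [1] and (1.3) require $\lambda<1$. Theorem 5.1(b) gives

$$\lambda^*=\frac{1+2\beta}{1+\beta}\in\Bigl(1,\frac32\Bigr).$$

On the other hand, $\mathrm{Fix}(T(I-M))=\Gamma$ for every $\lambda<2$ and every consistent problem in these classes. Indeed, at a fixed point $x$ we have $e=0$. For $p\in\Gamma$, (2.1) and (2.2) give

$$0\ge Q(x-p,0)=\lambda(2-\lambda)\|Gx\|^2 .$$

So $Gx=0$, and then $Tx=x$.

The divergence for $\lambda^*<\lambda<2$ is therefore not caused by spurious fixed points. When $\lambda(1-\beta)\le1$, the orbit constructed in Theorem 5.2 is a slowly turning, expanding spiral.

### 5.3 Common fixed point and null point problems

The applications in [1, Section 5] replace $T_i$ in (1.2) by $T_iS_i$, where $S_i$ is firmly nonexpansive. For null point, optimization and equilibrium problems, $S_i$ is a resolvent.

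**Corollary 5.4** *Let $T_i\in\mathcal T(\rho_i)$, let $S_i:H_i\to H_i$ be firmly nonexpansive, and suppose that*

$$\Gamma'=\{x\in\ker G:x_i\in\mathrm{Fix}(T_i)\cap\mathrm{Fix}(S_i),\ i=1,2\}\ne\emptyset .$$

*Then Theorem 3.1 holds for $T_iS_i$ and $\Gamma'$, with $\lambda^*$ computed from the constants $\rho_i/(1+\rho_i)$. If $T_1$ and $T_2$ are the identity, it holds whenever $0<\lambda(1-\beta)\|G\|^2<2$.*

*Proof* Drop the index $i$. For a common fixed point $p$,

$$\|TSy-p\|^2\le\|y-p\|^2-\|y-Sy\|^2-\rho\|Sy-TSy\|^2.\tag{5.3}$$

Suppose that $y_n\rightharpoonup y$ and $y_n-TSy_n\to0$. Then (5.3) gives $y_n-Sy_n\to0$. Demiclosedness of $I-S$ and of $I-T$ yields $Sy=y=Ty$. Thus $I-TS$ is demiclosed at $0$, and $\mathrm{Fix}(TS)=\mathrm{Fix}(T)\cap\mathrm{Fix}(S)$.

Since $\|u\|^2+\rho\|v\|^2\ge\frac\rho{1+\rho}\|u+v\|^2$, inequality (5.3) shows that $TS\in\mathcal T(\rho/(1+\rho))$. The last assertion follows from $S\in\mathcal T(1)$ and Theorem 5.1(a). ∎

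Two cases remain open: the endpoint $\lambda=\lambda^*$, and the sharpness of $\lambda^*$ for general couplings with $\rho_1\ne\rho_2$ and $\dim(\operatorname{ran}A_1\cap\operatorname{ran}A_2)\le2$.
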